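# Fluid Perturbation Analysis on Discrete Event Data: Uniform Accuracy for Production Control with Slowly Switching Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gradient estimators obtained by Infinitesimal Perturbation Analysis (IPA) of a Stochastic Fluid Model (SFM) are routinely evaluated on data from the discrete event system that the SFM approximates. We justify this practice for a stable workcenter under hedging point feedback. The workcenter has phase-type interarrival and processing times, nonzero drifts, and a finite Markov environment that switches at a small rate $\varepsilon$ and can both fill and drain the buffer. The hedging points, the empty level and the overflow level $B$ are at least of order $1/\varepsilon$ apart. We prove that the throughput and overflow estimators, with repeated level crossings filtered out, converge to the true one-part differences up to a factor $1+O(\varepsilon)$, uniformly in the hedging points and in $B$. We then take an exponential ON/OFF machine with an interior optimum, whose rate exceeds both feed rates and whose mean capacity lies between them. An on-line search driven by these estimators attains a loss within a factor $1+O(\varepsilon^2)$ of the best stable nonanticipative control. In the same model, the optimal hedging points of the SFM itself can be worse by an arbitrarily large factor.

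*Key words:* Perturbation Analysis, Stochastic Fluid Model, Hedging point, Relative error

## 1 Introduction

Hedging point policies are the standard way to control production on unreliable machines [1],[2],[3]. In an actual Discrete Event System (DES) the hedging points are integers, so they cannot be tuned by differentiation. A successful remedy, introduced in [4], is to derive an IPA estimator for a Stochastic Fluid Model (SFM) and then feed it with data from the DES. Yu and Cassandras [5] carried this out for a workcenter whose feed rate is switched by thresholds. They proved unbiasedness for the SFM, and found by simulation that the same formulas lead to nearly optimal thresholds for the DES. They also argued that the approach can locate good settings where the SFM predicts performance poorly.

Unbiasedness for the SFM says nothing about the estimator that is actually run. In [5], in the make-to-stock study [6], and in much of the work surveyed in [7], the passage to the DES rests on simulation. Panayiotou and Markou [8] examine how SFM-based estimates should be evaluated from DES data. The closest work we know is that of Wardi and Cassandras [9]. They identify *relative* error as the quantity that matters for optimization, and bound it for the loss in a finite-buffer queue without rate feedback. Fluid-inspired gradients have since been applied to large queueing networks, with their bias assessed empirically [10]. Queues in slowly changing environments do converge to SFMs [11]. Such a limit, however, controls neither the effect of one part nor the probability of a rare overflow.

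Our first contribution is a relative error bound under feedback (Theorem 3.1). When the environment switches at a small rate $\varepsilon$, the estimators of [5] evaluated on the DES are correct up to a factor $1+O(\varepsilon)$. The constant does not depend on the hedging points or on $B$, provided these levels are well separated. The bound therefore holds however rare overflow or starvation may be. The model allows any finite number of machine states, random rates, and phase-type laws for interarrival, processing and holding times. The estimators use none of these laws.

Our second contribution concerns optimization in the ON/OFF model of [3],[5], when the optimum is interior. Every point at which the estimators recommend no move lies within a bounded number of parts of the best well-separated thresholds. A simple on-line search attains a relative optimality gap $O(\varepsilon^2)$ against *all* stable controls (Theorem 4.1). Solving the SFM exactly has no such guarantee: for every small $\varepsilon$, its optimum can be arbitrarily bad (Theorem 4.2). The fluid formula is needed only near a few buffer levels, where it is accurate. Travel between these levels is where the error of the SFM accumulates, and the real data supply that part exactly.

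The proofs use performance potentials [12], marked customers [13], shift-coupling [14] and perturbed test functions [15]. That fluid prescriptions can be unexpectedly accurate was shown for capacity sizing in [16].

Section 2 describes the model. Section 3 defines the estimators and bounds their error, Section 4 treats optimization, and Section 5 lists open questions. All proofs are in the Appendix.

## 2 System Model and Problem Formulation

The environment $s(t)$ is an irreducible Markov chain on a finite set, with generator $\varepsilon\Gamma$ and stationary law $\pi$. Each state has feed rates $0<\lambda_{\min}(s)<\lambda_{\max}(s)$, a processing rate $\mu(s)\ge0$, and a label $r(s)$. There is one integer hedging point $z_r$ for each label. The rates and the label form the observed *mode*, and a change of mode is an *exogenous event*. Several states may share a mode, which permits phase-type holding times.

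The number of parts in the buffer is
$$x(t)=x(0)+N_A\Big(\int_0^tu\Big)-N_S\Big(\int_0^tv\Big),$$
where
$$u=\begin{cases}\lambda_{\max}(s)&x<z_{r(s)}\\ \lambda_{\min}(s)&x\ge z_{r(s)}\end{cases}\qquad v=\mu(s)\mathbf 1[x>0].$$
Here $N_A,N_S$ are renewal processes, independent of each other and of $s(t)$. Their lifetimes are phase-type with mean one, and every phase is reachable. We call $b_s(x)=u-\mu(s)$ the *drift*.

A state is *filling* if $\mu<\lambda_{\min}$, *draining* if $\mu>\lambda_{\max}$, and *holding* if $\lambda_{\min}<\mu<\lambda_{\max}$. We make **Assumption 1**: *every state is of one of these types, and the first two types occur*, and **Assumption 2**: *$\sum_s\pi_s(\lambda_{\min}(s)-\mu(s))<0$.*

Let $\bar\mu=\sum_s\pi_s\mu(s)$. In steady state, the throughput, the overflow rate and the objective are
$$Q=\bar\mu-E\big[\mu(s)\mathbf 1[x=0]\big],\qquad R=P(x\ge B),\qquad J=Q-\gamma R,$$
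with $\gamma>0$. We wish to estimate $\Delta_rQ(\mathbf z)=Q(\mathbf z+\mathbf e_r)-Q(\mathbf z)$ and the corresponding $\Delta_rR(\mathbf z)$ from a sample path observed under $\mathbf z$.

The levels $0$, $z_r$ and $B$ are called *gates*. Fix $\delta>0$ and set $\ell=\lceil\delta/\varepsilon\rceil$. We call $\mathbf z$ *admissible* if $0<z_r<B$ for all $r$ and the gates are at least $4\ell$ apart. There is no upper bound on their distances.

All results are for sufficiently small $\varepsilon$. The bound on $\varepsilon$, the positive constants $C,\eta$, and the constants in $O(\cdot),\lesssim,\asymp$ depend only on $\Gamma$, the modes, the two lifetime laws and $\delta$. **They do not depend on $\varepsilon,\mathbf z,B$ or $\gamma$.**

Let $i,j$ be the supply and service phases. Then $y=(x,i,j,s)$ is a Markov chain with generator
$$\mathcal G=L_s+\varepsilon\Gamma,\qquad L_s=u\mathcal A+v\mathcal D,$$
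where $\mathcal A,\mathcal D$ generate arrivals and departures at unit speed. We write $y+1$ for $(x+1,i,j,s)$. If $m_A(i),m_S(j)$ are the mean residual lifetimes, then
$$\xi=x-m_A(i)+m_S(j)\quad\text{satisfies}\quad\mathcal A\xi=1,\quad L_s\xi=u-v.\tag{1}$$

## 3 IPA on a Discrete Event Sample Path

### 3.1 Notation and Definitions

A discrete path may cross a level several times where a fluid path crosses it once. We remove these repetitions, whose treatment is not specified in [5], with a filter.

The *window* of a gate $a$ is $\{x:|x-a|<\ell\}$. The *filtered level* $\hat x$ is set equal to $x$ at every exogenous event, and at every jump of $x$ that does not both start and end in a window. Otherwise $\hat x$ moves only when $x$ jumps from $\hat x$ in the direction of $b_s(\hat x)$, in which case it *follows* $x$.

There is one exception. If $\hat x=z_{r(s)}$ in a holding state, or $\hat x=0$ in a draining state, then $\hat x$ is *stuck* and does not follow $x$.

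Moving across $a$ means moving between $a-1$ and $a$. The *endogenous events*, with their factors $\kappa$ and weights $\omega$, are as follows.

| Event | $\kappa$ | $\omega$ for $Q$ | $\omega$ for $R$ |
|---|---|---|---|
| $\hat x$ follows $x$ across $z_{r(s)}$, with $s$ filling or draining | new drift / old drift | 0 | 0 |
| $\hat x$ becomes stuck at $z_{r(s)}$ | 0 | 0 | 0 |
| $\hat x$ becomes stuck at $0$ | 0 | 1 | 0 |
| $\hat x$ follows $x$ across $B$ | 1 | 0 | $1/\lvert b_s(B)\rvert$ |

In the first row $0<\kappa<1$. Fix $r$, and put $\chi=1$ at the gate $z_r$ and $\chi=0$ at the other gates. Start with $D=0$. At each endogenous event, add $\omega D$ to a running sum, and then update
$$D\leftarrow\chi+\kappa(D-\chi).\tag{2}$$
The estimator is this sum divided by the elapsed time $T$. By regeneration at the empty buffer it converges w.p. 1. We denote its limit by $H_r^Q$ or $H_r^R$.

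On a fluid path, $D=\partial x/\partial z_r$, and an event time has derivative $(\chi-D)/(\text{old drift})$. Thus (2) is the recursion of [5, Lemma 3.2]. The sums are the estimators of [5], apart from a term $D(T)/T$ for throughput.

### 3.2 The Value of a Marked Part

Fix one of the two metrics. Its *cost gate* $a^*$ is $0$ for $Q$ and $B$ for $R$. For $Q$ we delete $B$ from the list of gates.

At each endogenous event, let a *reset* occur with probability $1-\kappa$, independently. A mark $\tilde D\in\{0,1\}$ is set to $\chi$ at each reset. Then $D$ is the conditional mean of $\tilde D$ given the path, so $H_r$ is the long-run rate of weight collected while $\tilde D=1$.

We append $\hat x$ to the state $y$. A state is *live* if $\hat x$ is not stuck, and *fresh* if it is live and $\hat x=x$. It is *mismatched* if $x$ and $\hat x$ lie on different sides of a gate. For live $y$ define
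$$g(y)=E_y[\text{total weight up to and including the first reset}].$$
Outside the windows, let $G(x)$ be the maximum of $g$ over level $x$. In the window of $a$, let $G(x)=G(a+\ell)$.

A *passage* at $a$ begins when $|x-a|\le\ell$ and no passage is in progress. It ends when $|x-a|=2\ell$.

**Lemma 3.1** *The mean number of environment transitions in a passage at $a$ is $O(1)$. If the passage starts in a fresh state, then:*

*(a) With probability $\gtrsim1$, a reset occurs before the next passage at $a$ begins. If $a\ne B$, it occurs within the passage with probability $\gtrsim1$.*

*(b) Before the first reset of the passage, the mean time at any given level is $O(1)$. The mean time in mismatched states is $O(1)$, and in mismatched states with $|x-a|=\ell-1$ it is $O(\varepsilon)$.*

**Lemma 3.2** *We have $g\asymp G$ outside the windows, $g\lesssim G$ on all live states, $G(a^*)\gtrsim1$, and*
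$$G(x')\lesssim e^{C\varepsilon|x-x'|}G(x).\tag{3}$$
*If $\mu(s(0))=0$ and $T$ is the first time that $\mu(s(t))>0$, then $E\,G(x(T))\lesssim G(x(0))$.*

The *residual* of a function $F$ on live states is
$$\rho(y)=\sum_{y'}\mathrm{rate}(y,y')\,[\omega+\kappa F(y')-F(y)],$$
where $\omega=0$ and $\kappa=1$ for transitions that are not endogenous events. Thus $g$ has residual zero.

Let $\mathbf 1_{\rm mis}$ indicate a mismatch. We call a bounded $F$ *$K$-accurate* if $\rho=0$ at distance greater than $\ell$ from all gates, while at distance $n\le\ell$ from a gate $a$,
$$|\rho|\lesssim KG(a)\big(\varepsilon^2+\varepsilon e^{-\eta n}+\varepsilon\mathbf 1[n\ge\ell-1]+\varepsilon\mathbf 1_{\rm mis}+\mathbf 1_{\rm mis}\mathbf 1[n=\ell-1]\big).\tag{4}$$

**Lemma 3.3** *Let $F$ be $K$-accurate. In a passage at $a$ with a fresh start, the mean of $\int|\rho|\,dt$ before the first reset is $O(\varepsilon KG(a))$. Moreover, $F=g+O(\varepsilon KG)$ on fresh states.*

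### 3.3 The Value of an Actual Part

For $Q$, let $c=-\mu(s)\mathbf 1[x=0]$ and $c^\circ=0$. For $R$, let $c=c^\circ=\mathbf 1[x\ge B]$.

Let $\mathbf z'$ be either $\mathbf z$ or $\mathbf z+\mathbf e_r$, with generator $\mathcal G'=L'_s+\varepsilon\Gamma$. Let $\bar c'$ be the stationary mean of $c$ under $\mathbf z'$, and let $W$ be the potential, which solves $\mathcal G'W=\bar c'-c$. Define
$$f(y)=W(y+1)-W(y),\qquad h=\bar c'-\varepsilon\Gamma W,\qquad\varphi=\frac{h-c^\circ}{b_s}.$$
Then $L'_sW=h-c$. Thus $f$ measures the value of an extra part directly, while $\varphi$ measures it through an equivalent shift in time, as fluid IPA does.

Two states are *neighbors* if they have the same $s$ and their levels differ by at most one. Set
$$K=1+\sup\{|W(y')-W(y)|/G(x):y,y'\text{ neighbors}\}.$$
Let $d_s(x)=\min\{x,|x-z_{r(s)}|\}$.

**Lemma 3.4** *$K$ is finite. Let $y,y'$ be neighbors, with the same service phase if $\mu(s)=0$. Then*
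$$W(y')-W(y)=\big[\xi(y')-\xi(y)+O(e^{-\eta d_s(x)})\big]\varphi(y)+O\big(\varepsilon KG(x)+e^{-\eta|x-a^*|}\big),\tag{5}$$
*where the bracket is the same for both metrics. Within one level of a point where $\hat x$ sticks in state $s$,*
$$\varphi=\omega+O(\varepsilon KG),\tag{6}$$
*where $\omega$ is the weight of the sticking event.*

Let $h_0(x,s)$ be the value of $h$ at a fixed pair of phases, and put
$$\tilde h=h_0(x,s)+(\xi-x)\,[h_0(x+1,s)-h_0(x,s)].$$
Define
$$F=f\ \text{ outside the windows},\qquad F=\frac{\tilde h-c^\circ(\hat x)}{b_s(\hat x)}\ \text{ inside them}.\tag{7}$$

**Lemma 3.5** *The function (7) is $K$-accurate, and $K=O(1)$. Moreover, $\varphi=g+O(\varepsilon G)$ on fresh states.*

### 3.4 Accuracy of IPA Estimators

**Theorem 3.1** *Under Assumptions 1 and 2 there are $C,\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$, all $B$, all admissible $\mathbf z$ and all $r$, the limits $H_r^Q,H_r^R$ are positive and*
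$$|\Delta_rQ-H_r^Q|\le C\varepsilon H_r^Q,\qquad|\Delta_rR-H_r^R|\le C\varepsilon H_r^R.$$

**Proof.** See Appendix.

## 4 Optimal Control Using Discrete Event Data

We now take the model of Scenario 1 in [5], keeping arbitrary phase-type laws for the parts. This is **Assumption 3**: *there are two states, OFF ($s=0$) and ON ($s=1$), left at rates $\varepsilon q_0$ and $\varepsilon q_1$. They have $r(s)=s$, $\mu(0)=0$, $\mu(1)=\mu$, and common feed rates satisfying*
$$\lambda_{\min}<\bar\mu<\lambda_{\max}<\mu.$$
Admissible pairs are now also required to satisfy $z_0<z_1$.

We measure performance by the loss $\mathcal L=\bar\mu-J$. Since $\mathcal L$ can be exponentially small, a relative bound on it is then far stronger than one on $J$. Let $\mathcal L^*$ be the infimum of the long-run average loss over all nonanticipative controls $u(t)\in[\lambda_{\min},\lambda_{\max}]$ that are *stable*, meaning $E\,x(T)=o(T)$. These controls may observe the phases.

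Let $k_A(\vartheta)=\lim t^{-1}\log Ee^{\vartheta N_A(t)}$, and define $k_S$ likewise. Number the stretches $[0,z_0)$, $[z_0,z_1)$, $[z_1,\infty)$ by $n=1,2,3$. On stretch $n$, put
$$b_{s,n}(\vartheta)=\frac{u\,k_A(\vartheta)+\mu(s)k_S(-\vartheta)}{\vartheta},$$
which equals the drift at $\vartheta=0$. Define $\alpha_n,\beta_n,\theta_n$ by
$$\alpha_n=\frac{q_0}{b_{0,n}(\varepsilon\theta_n)},\qquad\beta_n=\frac{q_1}{|b_{1,n}(\varepsilon\theta_n)|},\qquad\theta_n=\alpha_n-\beta_n.\tag{8}$$
Setting $\varepsilon=0$ gives the constants $\alpha_n^F,\beta_n^F,\theta_n^F$ of the SFM. We take the solution of (8) within $O(\varepsilon)$ of these, which exists by the implicit function theorem. Assumption 3 gives $\theta_1<0<\theta_3$ and $\theta_2<\theta_3$.

With $\zeta=\varepsilon z_0$ and $w=\varepsilon(z_1-z_0)$, set
$$p=\Big(1+\beta_1\int_0^\zeta e^{-\theta_1t}dt\Big)^{-1},\qquad I=\beta_2\int_0^we^{\theta_2t}dt,\qquad M=\frac{\alpha_2}{\beta_2},$$
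$$\sigma=\Big(\frac1{\lambda_{\min}}+\frac1{\mu-\lambda_{\min}}\Big)e^{-\theta_3(\varepsilon B-\zeta-w)}.$$
Let $\mathbf z^\circ$, with coordinates $(\zeta^\circ,w^\circ)$, be the real solution of
$$I=1,\qquad\gamma\sigma=Mp.\tag{9}$$
By monotonicity there is at most one with $\zeta^\circ>0$. The optimum is interior under **Assumption 4**: *$\mathbf z^\circ$ exists, and consecutive terms of $0<z_0^\circ<z_1^\circ<B$ differ by at least $5\ell$.*

Using the SFM constants in (9) gives the optimal pair $\mathbf z^F$ of the SFM (see the proof of Theorem 4.2). As a check, for Scenario 1 of [5] the first equation yields $z_1^F-z_0^F=57.6$. This is the gap of the pair $(19.91,77.51)$ reported there.

To evaluate the estimators, put $\kappa_0=\lambda_{\min}/\lambda_{\max}$ and $\kappa_1=(\alpha_2-\theta_3)/\beta_2$. Up to $O(\varepsilon)$, these are the factors at $z_0$ and $z_1$. Given numbers $(n_Q,n_R)$, let $\bar g_0,\bar g_1$ be functions of $\varepsilon x$ that solve
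$$\bar g_0'=\alpha_n(\bar g_0-\bar g_1),\qquad\bar g_1'=\beta_n(\bar g_0-\bar g_1)\tag{10}$$
on stretch $n$. We require $\bar g_1(0)=n_Q$, and $\bar g_0=\bar g_1$ beyond $\varepsilon B$. The functions are right-continuous, and their only jumps are
$$\bar g_0(\varepsilon z_0-)=\kappa_0\bar g_0(\varepsilon z_0),\qquad\bar g_1(\varepsilon z_1)=\kappa_1\bar g_1(\varepsilon z_1-),$$
$$\bar g_s(\varepsilon B-)-\bar g_s(\varepsilon B)=n_R/b_s(B).$$
Write $U_0=\bar g_0(\varepsilon z_0)$ and $U_1=\bar g_1(\varepsilon z_1-)$, and let
$$\kappa'=(1-p)\kappa_0,\qquad\psi_0=\kappa_1+(M-\kappa_1)I,\qquad\psi_1=\kappa'+(1-\kappa')I.$$

**Lemma 4.1** *We have*
$$U_0=\frac{n_Qp\psi_0+n_R\sigma}{1-\kappa_1+(1-\kappa')\psi_0},\qquad U_1=\frac{n_Qpe^{\theta_2w}+n_R\sigma\psi_1}{1-\kappa_1+(1-\kappa')\psi_0}.\tag{11}$$
*Take $(n_Q,n_R)=(1,0)$ for $Q$ and $(0,1)$ for $R$. For admissible $\mathbf z$, we have $g=\bar g_s(\varepsilon x)+O(\varepsilon G)$ on fresh states, $U_r\asymp G(z_r)$, and*
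$$H_r=\nu_r(1-\kappa_r)U_r(1+O(\varepsilon)),\tag{12}$$
*where $\nu_r$ is the rate of endogenous events at $z_r$.*

Let $\Lambda_r=\log(\gamma H_r^R/H_r^Q)$, and give the move $\pm\mathbf e_r$ the *score* $\mp\Lambda_r$. The on-line search starts from any admissible pair. At iteration $n$ it observes $n^2$ cycles under $\mathbf z^n$, delimited by arrivals to an empty buffer in the ON state. It estimates the scores from the sums of Section 3.1. It then makes the admissible move of highest estimated score, if that score is defined and positive.

**Theorem 4.1** *Let Assumptions 3 and 4 hold and fix $k>0$. The following hold uniformly in $B$ and $\gamma$, with $C$ and the bound on $\varepsilon$ also depending on $k$.*

*(i) If $\mathbf z$ is admissible and no admissible move has score above $k\varepsilon$, then $|\mathbf z-\mathbf z^\circ|\le C$. The same holds for every local maximizer of $J$ on the admissible set.*

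*(ii) If $|\mathbf z-\mathbf z^\circ|\le k$, then $\mathcal L(\mathbf z)\le(1+C\varepsilon^2)\mathcal L^*$.*

*(iii) W.p. 1, the search satisfies $\mathcal L(\mathbf z^n)\le(1+C\varepsilon^2)\mathcal L^*$ for all large $n$.*

**Proof.** See Appendix.

The use of real data is essential to this result.

**Theorem 4.2** *Under Assumptions 3 and 4, fix any sufficiently small $\varepsilon$. Let $B\to\infty$, choosing $\gamma$ by (9) so that $\mathbf z^\circ$ stays fixed. Then $\mathcal L^*$ stays bounded, while the loss of the DES at the rounded SFM optimum $\mathbf z^F$ grows exponentially in $B$.*

**Proof.** See Appendix.

## 5 Conclusions and Future Work

For a slowly switching workcenter with separated gates, fluid IPA evaluated on discrete data has uniformly small relative error. In the ON/OFF model with an interior optimum, it yields nearly optimal control even where the SFM gives the wrong answer.

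Our constants depend on the phase-type laws and are not evaluated numerically. Deterministic processing times and nearly coincident thresholds are not covered. We have bounded the long-run bias, but not the observation time needed when overflow is rare. For workcenters in series the gates become surfaces, and a counterpart of Lemma 3.2 remains to be found.

## Appendix

We use three elementary tools.

*Drift bound.* Suppose $u-v$ has a fixed sign and is bounded away from zero up to a stopping time. By (1), $\exp(\mp\eta\xi+\eta't)$ is a supermartingale until then, for suitable $\eta,\eta'>0$. Hence, for $n\ge0$,
$$P(\text{not stopped by }t,\ x(t)\text{ is at least }n\text{ levels from }x(0)\text{ against the drift})\lesssim e^{-\eta(t+n)}.\tag{13}$$

*Averaged drift.* Let $b_s^+=\lambda_{\min}(s)-\mu(s)$, with $\pi$-mean $\bar b<0$, and solve $\Gamma\varpi=\bar b-b^+$. Above all thresholds, $Z=\xi+\varpi(s)/\varepsilon$ has drift $\bar b$. A second-order expansion shows that $e^{\eta\varepsilon Z}$ has negative drift there for small $\eta$. For fixed parameters, the chain is therefore positive recurrent, its cycles have exponential moments, and mean hitting times grow at most linearly in $x$.

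*Steering.* The martingale $\xi-\int(u-v)$ is $o(\ell)$ over times $O(1/\varepsilon)$, with probability tending to one. The environment follows any fixed route of $\Gamma$, with holding times in prescribed intervals of order $1/\varepsilon$, with probability $\gtrsim1$. So any bounded sequence of the following maneuvers has probability $\gtrsim1$:

- switch to a chosen state while $x$ moves less than $\ell/8$;
- remain in a state until $x$ has drifted to a chosen level $O(\ell)$ away.

**Proof of Lemma 3.1.** From any state, switching to a filling state and remaining there ends the passage. The number of environment transitions thus has a geometric tail.

(a) If $a\neq B$, steer to a state that has an event at $a$, approach $a$ along the drift, and trigger that event. It causes a reset with probability $1-\kappa\gtrsim1$.

If $a=B$, let $z$ be the largest threshold. Drain to level $\max\{B-C/\varepsilon,\,z+\ell\}$. For large $C$, the supermartingale $e^{\eta\varepsilon Z}$ shows that $z+\ell$ is then reached before $B-\ell$ with probability at least $1/2$. A passage at $z$ follows, and the first case applies.

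(b) Between exogenous events, $u-v$ keeps one sign and stays away from zero while the state is live and the passage lasts. Apply (13) from the first visit to the given level, and integrate over $t$. A mismatch requires $x$ to move back across $a$ against the drift. So apply (13) from the first visit to $\{a-1,a\}$, with $n=0$ or $n=\ell-2$, and note that $e^{-\eta\ell}\lesssim\varepsilon$. Finally, sum over the intervals between exogenous events, whose mean number is $O(1)$. ■

**Proof of Lemma 3.2.** Let $y$ and $y'=(x',i',j',s')$ lie outside the windows, with $|x-x'|\le4\ell$. We show that $y'$ is reached from $y$ without a reset with probability $\gtrsim1$.

Use a filling or draining state to reach the level $\ell/2$ upstream of $x'$ for the drift of $s'$. Switch to $s'$ by way of a draining state, and drift to $x'$. All switches take place away from the gates, and each threshold crossing is survived with probability $\kappa\gtrsim1$.

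If $\mu(s')>0$, a departure, an arrival and a bounded number of phase changes now lead to $y'$. If $\mu(s')=0$, the service phase was frozen at $j'$ with probability $\gtrsim1$, and supply phase changes suffice.

Hence $g(y)\gtrsim g(y')$. This gives $g\asymp G$ outside the windows, and chaining gives (3). Draining from $a^*+\ell$ through $a^*$ gives $G(a^*)\gtrsim1$.

Inside a window, $g$ is at most the mean weight collected before exit plus the largest value at exit. That mean weight is zero unless $a=a^*$, and then it is $O(1)$ by Lemma 3.1. So $g\lesssim G$.

For the last claim, start from a fresh state $y$. Before $T$ the level is nondecreasing, so, given the path, no reset occurs with probability $\gtrsim1$. Therefore
$$g(y)\gtrsim E[G(x(T));\ x(T)\text{ outside the windows}].$$
If $x(0)$ is outside the window of $a$, stopping just before entry gives
$$g(y)\gtrsim G(a)\,P(x(T)\text{ is in the window of }a).$$
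If $x(0)$ is inside it, then $G(a)=G(x(0))$. Summing over the gates proves the claim. ■

**Proof of Lemma 3.3.** Integrate (4) using Lemma 3.1(b). Since there are $O(1/\varepsilon)$ levels, the first claim follows.

The first reset time $T$ has finite mean, so Dynkin's formula gives
$$g(y)-F(y)=E_y\int_0^T\rho\,dt.$$
Let $P_a$ be the probability that a passage at $a$ begins before $T$. By Lemma 3.1(a), the mean number of such passages is $O(P_a)$. Hence
$$|F-g|(y)\lesssim\varepsilon K\sum_aP_aG(a).$$
If $y$ is in the window of $a$, then $G(a)=G(x)$. Otherwise the first passage at $a$ begins outside the windows, so $P_aG(a)\lesssim g(y)\lesssim G(x)$. ■

**Proof of Lemma 3.4.** *Finiteness of $K$.* Hold all parameters fixed. We may take $W(y)=E_y\int(c-\bar c')dt$, integrated until a fixed recurrent state is hit, so $W$ grows at most linearly.

By translation invariance, $\mathcal G'f=0$ away from the gates. Optional stopping on descent to the top window then shows that $f$ is bounded. At high levels, the equation for $W$ says that the irreducible generator of $(i,j,s)$, applied to $W(x,\cdot)$, is bounded in terms of $f$. So differences within a level are bounded as well.

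Above the top window, $g$ is an average of its values at the edge of that window. Thus $\inf G>0$, and $K<\infty$.

*Coupling.* Freeze $s$ and consider the chain generated by $L'_s$. Put $x^*=x+1$ if $u-v>0$ at level $x$, and $x^*=x-1$ otherwise. A *leg* runs from level $x$ until level $x^*$ is hit. Since $u-v$ is nonincreasing in $x$, (13) gives legs uniform exponential moments.

Of two adjacent levels, one is the successor of the other. So at most one leg brings $y$ and $y'$ to a common level. Then run the two copies independently, leg by leg.

Fix phases $i_0,j_0$ with positive initial probability, and suppose $\mu(s)>0$. A leg from $x\ge1$ ends at $(x^*,i_0,j_0)$ with probability $\gtrsim1$. For an upward leg use one departure followed by two arrivals; for a downward leg use one arrival followed by two departures. At most every second leg starts from $0$. If $\mu(s)=0$, one arrival suffices, because the service phases already agree.

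The copies therefore reach a common state at times $T,T'$. Each is a stopping time for its own copy, given the other copy. These times, and the numbers of jumps before them, have uniform exponential moments. For $V=W$ or $\xi$, Dynkin's formula gives
$$V(y')-V(y)=E_y\int_0^TL'_sV\,dt-E_{y'}\int_0^{T'}L'_sV\,dt.$$

Each jump changes $h$ by $O(\varepsilon KG)$, and the growth (3) is absorbed by the exponential moments. Also, $c$ differs from $c^\circ(x)$ only if the path comes within one level of $a^*$. Likewise $u-v$ differs from $b_s(x)$ only if it comes within one level of $0$ or $z_{r(s)}$. With $\tau=ET-ET'$, we obtain
$$W(y')-W(y)=\tau b_s(x)\varphi(y)+O(\varepsilon KG(x)+e^{-\eta|x-a^*|}),$$
$$\xi(y')-\xi(y)=\tau b_s(x)+O(e^{-\eta d_s(x)}).$$
This proves (5). We note from Lemma 3.2 that
$$e^{-\eta|x-a^*|}\lesssim e^{-\eta|x-a^*|/2}G(x).\tag{14}$$

*Sticking points.* Near such a point the legs alternate between two levels. Let $T$ be the time until a leg returns to the lower level with phases $(i_0,j_0)$, starting from that state. Then $T$ has exponential moments, $ET\gtrsim1$, and
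$$E\int_0^T(h-c)\,dt=0=E\int_0^T(u-v)\,dt.$$
Away from $a^*$, the first identity and (14) give $h=O(\varepsilon KG)$. For $Q$ at level $0$, we have $u-v=b_s-c$, and the two identities give $h=b_s(0)+O(\varepsilon KG)$. This is (6). ■

**Proof of Lemma 3.5.** Since $h-c=L'_sW$, we have $\varphi,F=O(KG)$. Also $\tilde h=h+O(\varepsilon KG)$. At distance greater than $\ell$ from the gates, $\rho=\mathcal Gf=0$. Now let $n=|x-a|\le\ell$.

*A general bound.* Environment transitions contribute $O(\varepsilon KG)$ to $\rho$. Any other transition within a window changes $\tilde h$ by $O(\varepsilon KG)$, and we claim that
$$\omega+\kappa F(y')-F(y)=O(\varepsilon KG).$$
At a threshold crossing, $\kappa$ cancels the change in $b_s(\hat x)$. At $B$, the weight cancels the change in $c^\circ(\hat x)/b_s$. At a sticking event, the claim is (6). Without an event, only $\tilde h$ changes.

A transition across the edge of a window changes $F$ by $O(\varepsilon KG)$, by (5) and (14). The exception is a mismatched state, where the change is $O(KG)$. This proves (4) when $n\le2$, when $n\ge\ell-1$, and in mismatched states.

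*The remaining states.* Let $3\le n\le\ell-2$, with no mismatch, and put $\epsilon_n=(\varepsilon+e^{-\eta n})KG(a)$. By (5), for each $s'$, the values of $f$ at levels $x-1,x,x+1$ and all phases equal $\varphi(x,i,j,s')+O(\epsilon_n)$. The same holds for the value of $F$ after a transition to $s'$.

The first difference of $h_0$ in $x$ is $-\varepsilon\Gamma f$ at the fixed phases. It therefore equals $-\varepsilon\Gamma\varphi+O(\varepsilon\epsilon_n)$, and the second differences of $h_0$ are $O(\varepsilon\epsilon_n)$. So near $y$, the function $\tilde h$ is affine in $\xi$ up to $O(\varepsilon\epsilon_n)$. By (1),
$$L_s\tilde h/b_s=-\varepsilon\Gamma\varphi+O(\varepsilon\epsilon_n).$$
The environment contributes $\varepsilon\Gamma\varphi+O(\varepsilon\epsilon_n)$. The leading terms cancel, and (4) follows.

*The bound on $K$.* Lemma 3.3 gives $|F|\lesssim(1+\varepsilon K)G$ on fresh states. On these states $\varphi=F+O(\varepsilon KG)$, and (6) covers the sticking points. Hence $|\varphi|\lesssim(1+\varepsilon K)G$ everywhere. By (5) and (14), the same bound holds for every difference covered by (5).

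It remains to compare two states with $\mu(s)=0$ that differ only in $j$. They share the path of $(x,i,s)$, and hence the cost, until service resumes. The bound just obtained then applies, and the last claim of Lemma 3.2 carries it back to time zero.

Thus $K\le C(1+\varepsilon K)$. Since $K$ is finite, $K=O(1)$. Lemma 3.3 now gives the last assertion. ■

**Proof of Theorem 3.1.** Take $\mathbf z'=\mathbf z+\mathbf e_r$, and run the marked chain under $\mathbf z$. Extend $\chi$ by $\chi(x)=\mathbf 1[|x-z_r|\le2\ell]$, and define
$$\Psi=W(y+\chi)+(\tilde D-\chi)F(y).$$
In stuck states $\tilde D=\chi$, so the last term is zero there. Outside the windows, $\Psi=W(y+\tilde D)$ for either value of $\chi$. We may therefore treat $\chi$ as constant when applying the generator.

Near $z_r$, the system under $\mathbf z$ at $y$ moves exactly as the system under $\mathbf z'$ at $y+1$. Near the other gates the two systems coincide. In both cases, and between the gates,
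$$\mathcal G\,W(\cdot+\chi)=\bar c'-c.$$

An endogenous event multiplies $\tilde D-\chi$ by $\kappa$ on average, and weights arise only where $\chi=0$. Hence the drift of $\Psi$, plus the rate of weight collected by the mark, equals
$$\bar c'-c+(\tilde D-\chi)\rho.$$
Average over a regeneration cycle, and let $\bar c$ be the mean of $c$ under $\mathbf z$. This gives the exact bias formula
$$H_r-(\bar c'-\bar c)=E[(\tilde D-\chi)\rho].\tag{15}$$
Here $\bar c'-\bar c$ is $\Delta_rQ$ or $\Delta_rR$.

Let $\Pi_a$ be the rate of passages at $a$ that begin with $\tilde D\ne\chi$. The integrand in (15) vanishes outside these passages, and after the first reset in each of them. By Lemmas 3.3 and 3.5,
$$|H_r-(\bar c'-\bar c)|\lesssim\varepsilon\sum_a\Pi_aG(a).$$
It remains to show that $H_r\gtrsim\Pi_aG(a)$ for each gate.

*Case 1: $a\ne z_r$.* Consider the intervals between consecutive resets on which $\tilde D=1$. In each, select the first start of a passage at $a$, if there is one. By Lemma 3.1(a), the selected times have rate $\gtrsim\Pi_a$. From each of them the mark collects mean weight $g\gtrsim G(a)$ by the next reset. These periods are disjoint, so the bound follows.

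*Case 2: $a=z_r$.* By Lemma 3.1(a), a fraction $\gtrsim1$ of all passages at $a$ contain a reset. Each such passage ends outside the windows with $\tilde D=1$. The mark then collects mean weight $\gtrsim G(a)$ by the next reset. These periods are again disjoint. This proves the bound, and also that $H_r>0$. ■

**Proof of Lemma 4.1.** The difference $\mathcal E=\bar g_1-\bar g_0$ solves $\mathcal E'=\theta_n\mathcal E$. Integrating (10) over stretches 1 and 3 gives
$$\bar g_1(\varepsilon z_0)=n_Qp+\kappa'U_0,\qquad\bar g_0(\varepsilon z_1)=\kappa_1U_1+n_R\sigma.$$
With $\mathcal E_0=n_Qp-(1-\kappa')U_0$, stretch 2 gives
$$U_1=U_0+(1-I)\mathcal E_0,\qquad\bar g_0(\varepsilon z_1)=U_0-MI\mathcal E_0.$$
Solving these equations, and using $e^{\theta_2w}=1+(M-1)I$, yields (11).

On stretches 1 and 2, both components lie between $\bar g_1$ at the left end and $\bar g_0$ at the right end. For either metric, they are nondecreasing from $\varepsilon z_1$ to $\varepsilon B$, and $\bar g_1$ does not jump down at $\varepsilon B$. Hence $\bar g\ge0$.

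We next turn solutions of (10) into exact harmonic functions of the DES. Let $e_\vartheta(y)$ be $e^{\vartheta x}$ times the Perron eigenvectors of the two tilted phase generators. These are analytic in $\vartheta$ and normalized to equal one at $\vartheta=0$. On stretch $n$,
$$L_se_\vartheta=\vartheta\,b_{s,n}(\vartheta)\,e_\vartheta.$$
Take $\vartheta=\varepsilon\theta_n$. By (8), $\mathcal G$ annihilates the function equal to
$$1+\alpha_n\frac{e_\vartheta-1}{\theta_n}\ \text{ for }s=0,\qquad\beta_n\frac{e_\vartheta-1}{\theta_n}\ \text{ for }s=1,\tag{16}$$
where a limit is taken if $\theta_n=0$. Replacing $e_\vartheta$ by $e^{\vartheta x}$ in (16) gives a solution of (10), which together with the constants spans all solutions. So each piece of $\bar g$ has a harmonic lift, differing from it by $O(\varepsilon|\mathcal E|)$.

Let $\bar F$ be the lift of the piece containing $\hat x$, and let $\bar K=1+\sup\bar g_s(\varepsilon x)/G(x)<\infty$. The residual of $\bar F$ vanishes except within one level of a gate and in mismatched states. There it is $O(\varepsilon\bar KG)$ by the boundary and jump conditions, apart from $O(\bar KG)$ at a mismatched exit from a window.

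Thus $\bar F$ is $\bar K$-accurate. Lemma 3.3 gives $\bar K\le C(1+\varepsilon\bar K)$, and then $g=\bar g+O(\varepsilon G)$.

Since $\bar g\ge0$, we have $\bar g_0'\le\alpha_2\bar g_0$ and $-\bar g_1'\le\beta_2\bar g_1$ on stretch 2. Comparison with the levels $z_0+\ell$ and $z_1-\ell$ gives $U_r\asymp G(z_r)$.

Finally, resets at $z_r$ occur at rate $\nu_r(1-\kappa_r+O(\varepsilon))$. Each leaves a fresh state with $g=U_r(1+O(\varepsilon))$. This proves (12). ■

**Proof of Theorem 4.1.** (i) Write $\log(\gamma\sigma/p)=\Phi(\zeta)+\theta_3w$, where $\theta_3\le\Phi'\le C$. By Lemma 4.1,
$$\Lambda_0=\Phi(\zeta)+\theta_3w-\log\psi_0+O(\varepsilon),$$
$$\Lambda_1=\Phi(\zeta)+(\theta_3-\theta_2)w+\log\psi_1+O(\varepsilon).$$
The main terms vanish at $\mathbf z^\circ$ and have bounded derivatives for $\zeta,w\ge4\delta$. A unit move thus changes $\Lambda_r$ by $O(\varepsilon)$. By Theorem 3.1, there is a constant $k_0$ such that
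$$\text{every admissible move of score above }k_0\varepsilon\text{ increases }J.\tag{17}$$
So the second claim of (i) follows from the first.

Since $(M-\kappa_1)\beta_2=\theta_3$,
$$\frac{d}{dw}(\theta_3w-\log\psi_0)=\frac{\theta_3(1-\kappa_1)(I-1)}{\psi_0}.$$
The function $\theta_3w-\log\psi_0$ is therefore smallest at $w^\circ$. Suppose now that no admissible move has score above $k\varepsilon$.

If $\zeta>\zeta^\circ$, the move $-\mathbf e_0$ is admissible. Then
$$k\varepsilon\ge\Lambda_0\ge\theta_3(\zeta-\zeta^\circ)-O(\varepsilon).$$
Hence $\zeta\le\zeta^\circ+O(\varepsilon)$.

If $w<w^\circ$, the move $+\mathbf e_1$ is admissible by Assumption 4, and $\psi_1\le1$. Then
$$-k\varepsilon\le\Lambda_1\le O(\varepsilon)-(\theta_3-\theta_2)(w^\circ-w).$$
Hence $w\ge w^\circ-O(\varepsilon)$.

The moves $+\mathbf e_0$ and $-\mathbf e_1$ are consequently admissible, so $\Lambda_0\ge-k\varepsilon$ and $\Lambda_1\le k\varepsilon$. This gives $\psi_0\psi_1e^{-\theta_2w}\le1+O(\varepsilon)$. On the other hand,
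$$\psi_0\psi_1e^{-\theta_2w}-1=(I-1)\,\frac{(M-\kappa_1)(1-\kappa')I+1-\kappa_1\kappa'}{1+(M-1)I},$$
and the fraction is $\gtrsim1$. Therefore $I\le1+O(\varepsilon)$ and $w=w^\circ+O(\varepsilon)$. Now $\Lambda_0\ge-k\varepsilon$ gives $\zeta\ge\zeta^\circ-O(\varepsilon)$, which proves (i).

(ii) Take $\mathbf z'=\mathbf z$. In this part $W,c,h,\varphi$ denote the quantities for $Q$ minus $\gamma$ times those for $R$, and $\bar g$ corresponds to $(n_Q,n_R)=(1,-\gamma)$. Thus $\mathcal GW=-\mathcal L(\mathbf z)-c$. We determine the sign of $\mathcal AW$, which is the gain from feeding faster.

*Levels from $z_0-\ell$ to $z_1+\ell$.* By (9) and (11), $U_0,U_1=O(\varepsilon p)$. It follows that $\mathcal E\asymp p$ on this range, so $-\bar g_s'\asymp p$. By Lemma 4.1 and (3), the envelopes of the two metrics satisfy $G^Q+\gamma G^R\lesssim p$ there. Using (1), (5), and Lemmas 3.5 and 4.1,
$$\mathcal AW=\bar g_s(\varepsilon x)\big(1+O(e^{-\eta|x-z_s|})\big)+O(\varepsilon p).$$
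So $\mathcal AW$ has the sign of $z_s-x$, except where $|x-z_s|\le C$, and there it is $O(\varepsilon p)$.

*Higher levels.* Here $\mathcal A$ commutes with $\mathcal G$, so
$$\mathcal G\mathcal AW=\gamma\mathcal A\mathbf 1[x\ge B]\ge0.$$
Thus $\mathcal AW$ is a bounded submartingale until level $z_1+\ell$ is hit. It is negative at that level, hence negative above it.

*Lower levels.* At $x=0$ we have $\lambda_{\max}\mathcal AW=h-c$, and $G^Q+\gamma G^R\lesssim1$ by Lemma 4.1. In the ON state, (6) gives $\mathcal AW=1+O(\varepsilon)$. In the OFF state,
$$\mathcal AW=\bar g_0(0)+O(\varepsilon)=1-\Big(1+\alpha_1\int_0^\zeta e^{\theta_1t}dt\Big)^{-1}+O(\varepsilon)>0.$$
Between $0$ and $z_0-\ell$, commutation gives $\mathcal G\mathcal AW=0$. Hence $\mathcal AW>0$ there.

*Comparison.* Let $\tilde u$ be any stable control. Under it, the drift of $W$ is
$$-\mathcal L(\mathbf z)-c+(\tilde u-u)\mathcal AW.$$
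The last term is at most $C\varepsilon p\,\mathbf 1[|x-z_s|\le C]$.

By (13), the mean time spent in this set during one ON or OFF period is $O(1)$, under every control. Returns after the buffer empties in an ON period are negligible: there are $O(1/\varepsilon)$ excursions on average, each reaching the set with probability $O(e^{-\eta\ell})$. So the set occupies a fraction $O(\varepsilon)$ of the time.

Since $W$ grows at most linearly, stability and Dynkin's formula give
$$\mathcal L^*\ge\mathcal L(\mathbf z)-C\varepsilon^2p.$$

It remains to show that $\mathcal L(\mathbf z)\gtrsim p$. The drift of $Z$ is at least $\lambda_{\max}-\bar\mu>0$ below $z_0$, and is $\lambda_{\min}-\bar\mu<0$ above $z_1$. So $[z_0,z_1]$ is reached from distance $O(1/\varepsilon)$ in mean time $O(1/\varepsilon)$. Steering from there gives
$$\nu_0\gtrsim\varepsilon\quad\text{whenever }w=O(1).\tag{18}$$
By (12), $H_0^Q\gtrsim\varepsilon p$.

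Now $H_0^Q$ is at most the rate of ON periods in which the buffer empties. By (1) and the memoryless property, each such period loses mean capacity at least $(\mu-\lambda_{\max})/(\varepsilon q_1)-O(1)$. Hence $\mathcal L(\mathbf z)\gtrsim p$, and (ii) follows.

(iii) The admissible set is finite, and the sums over a cycle have finite variance. By Chebyshev's inequality and the Borel–Cantelli lemma, w.p. 1 all estimated scores are eventually accurate to within $\varepsilon$.

From then on, if some admissible move has score above $(k_0+2)\varepsilon$, the chosen move increases $J$ by (17). Otherwise $|\mathbf z^n-\mathbf z^\circ|\le C$ by (i), and so $|\mathbf z^{n+1}-\mathbf z^\circ|\le C+1$.

The second case must occur, by finiteness. Afterwards $J(\mathbf z^n)$ never falls below its minimum over the ball of radius $C+1$ about $\mathbf z^\circ$. Apply (ii) to that ball. ■

**Proof of Theorem 4.2.** With the SFM constants, (10) and its side conditions are the differentiated potential equations of the SFM. At $\mathbf z^F$, the solution for $(1,-\gamma)$ has $U_0=U_1=0$, and $\mathcal E>0$ below $\varepsilon B$. So $\bar g_s$ is positive below $z_s^F$ and negative above it. This is the Hamilton–Jacobi–Bellman condition, confirming that $\mathbf z^F$ is optimal for the SFM.

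Phase-type lifetimes have positive variance, so $b_{s,3}(\vartheta)>b_{s,3}(0)$ for small $\vartheta>0$. By (8), $\alpha_3<\alpha_3^F$ and $\beta_3>\beta_3^F$. Hence $\theta_3<\theta_3^F$.

From here on, constants may depend on $\varepsilon$ and $\mathbf z^\circ$, but not on $B$. By (9), $\gamma\asymp e^{\theta_3\varepsilon B}$.

Consider the DES at the rounded pair $\mathbf z^\circ$. By (16), the positive function $(\alpha_3e_{\varepsilon\theta_3},\beta_3e_{\varepsilon\theta_3})$ is harmonic above $z_1$. An excursion above $z_1$ therefore reaches $B$ with probability $O(e^{-\theta_3\varepsilon B})$. By the negative drift of $Z$ and translation invariance, it then spends mean time $O(1)$ at or above $B$. So $\gamma R=O(1)$, and $\mathcal L^*$ is bounded.

For the SFM, $p\asymp e^{-|\theta_1^F|\zeta}$, and (9) gives
$$(\theta_3^F+|\theta_1^F|)\,\zeta^F=(\theta_3^F-\theta_3)\,\varepsilon B+O(1).$$
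Thus both $z_0^F$ and $B-z_1^F$ grow linearly in $B$. The gap $z_1^F-z_0^F$ does not depend on $B$, and for small $\varepsilon$ it is within $\ell/2$ of the gap of $\mathbf z^\circ$. So for large $B$ the rounded pair $\mathbf z$ is admissible, as is $\mathbf z-\mathbf e_0$.

Theorem 3.1, (11), (12) and (18) now give
$$\mathcal L(\mathbf z)\ge\gamma R(\mathbf z)\ge\gamma\,\Delta_0R(\mathbf z-\mathbf e_0)\gtrsim\gamma\sigma\asymp e^{\theta_3\zeta^F},$$
which grows exponentially in $B$. ■
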